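\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\st}{\text{s.t.}}

\title{A sharp comparison of completely positive tensor and matrix relaxations for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial optimization problem (POP) with nonnegative variables can be relaxed directly over the cone of completely positive (CP) tensors, or it can be rewritten as a quadratic program and relaxed over the cone of CP matrices. Kuang and Zuluaga showed that the first bound is at least as tight as the second for a class of quartic POPs whose objective has nonnegative coefficients. We remove the degree and sign hypotheses from their theorem, and then determine how much tighter the tensor bound can be. For objectives of degree $d\geq4$ with nonnegative coefficients on the unit ball of $\R^n$, and for the best quadratic reformulation with nonnegative coefficients, the worst-case ratio of the two bounds is $(1+o(1))\Gamma_d(n/d)^{\theta_d}$. Here $\Gamma_d$ is explicit, and $\theta_d$ equals $d(d-2)/(8(d-1))$ for even $d$ and $(d-1)/8$ for odd $d$. For quartics the ratio is asymptotic to $\frac43(n/4)^{1/3}$. The same formula holds for the Lagrangian bound of the reformulation and, in even degree, for the spectral norm relaxations, where the exponent $d/4-1/2$ had been conjectured. For quartics, a polynomial gap remains even when all quadratic identities between the additional variables are imposed.
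\end{abstract}

\section{Introduction}\label{sec.intro}
Conic relaxations are a standard source of global bounds for non-convex polynomial optimization problems (POPs). For quadratic programs with nonnegative variables, a particularly strong relaxation is given by the cone of completely positive (CP) matrices. Burer \cite{burer} proved that it is exact for a broad class of problems with linear and binary constraints, and Bomze \cite{bomze} proved that it dominates the Lagrangian bound when quadratic constraints are present.

Polynomials of higher degree can be treated in two ways. One may introduce variables for monomials, which gives a quadratically constrained quadratic program (QCQP), and then use CP matrices. Alternatively, one may keep the original variables and use the cone of CP tensors \cite{dong}. Conditions under which CP tensor programs are exact are given in \cite{pvz,kkt} and, recently, in \cite{cyz}.

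Kuang and Zuluaga \cite{kz} compared these relaxations. They showed that the CP tensor bound dominates the Lagrangian bound \cite[Theorem 3]{kz}. They also showed that it dominates the CP matrix bound of the QCQP reformulation when a quartic with nonnegative coefficients is maximized subject to homogeneous quartic constraints and quadratic constraints \cite[Theorem 4]{kz}. This second theorem leaves open whether the inequality can be strict, how large the difference can be, and whether a careful choice of reformulation removes it.

The closest quantitative results concern the maximum of a form of degree $d$ with nonnegative coefficients on the unit sphere of $\R^n$. Barak, Kelner and Steurer \cite{bks} approximated it with an additive error proportional to the spectral norm of a matrix representing the form. Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{bgglt} proved that a variant of the degree-$d$ sum of squares (SOS) relaxation is within a factor $O(n^{d/4-1/2})$ of the maximum. When $4$ divides $d$, they showed that the smallest spectral norm of a representing matrix can exceed the maximum by a factor $n^{d/24}$, up to logarithms. They conjectured that the gap of the quantity used in \cite{bks} reaches the exponent $d/4-1/2$. Worst-case bounds for a doubly nonnegative (DNN) relaxation appear in \cite{hst}, and the extreme ratio between the spectral and Frobenius norms of nonnegative tensors is studied in \cite{chlw}.

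Our contributions are the following. 1. We observe that the comparison in \cite[Theorem 4]{kz} holds for every POP with nonnegative variables, in every degree and without sign conditions on the coefficients (Theorem~\ref{thm.order}). 2. As our main result, we prove a sharp reverse inequality for objectives with nonnegative coefficients on the unit ball (Theorem~\ref{thm.main}). For the best reformulation with nonnegative coefficients, the worst-case ratio of the CP matrix bound, or of the Lagrangian bound, to the CP tensor bound is
\[
(1+o(1))\,\Gamma_d\Big(\frac nd\Big)^{\theta_d},\qquad
\theta_d=\begin{cases}\dfrac{d(d-2)}{8(d-1)},& d\geq4\text{ even},\\[2mm] \dfrac{d-1}{8},& d\geq5\text{ odd},\end{cases}
\]
with the constant $\Gamma_d$ given in \eqref{eq.constants}. For multilinear forms the bound holds without the $o(1)$ term and is attained in infinitely many dimensions. 3. We show that the same expression is the worst-case gap of the spectral norm relaxations. This refutes the conjecture of \cite{bgglt}, in the sense made precise in Section~\ref{sec.spectral}. 4. For quartics, we show that the tensor bound can still be better by a factor $n^{1/24}$ after all quadratic identities are added to the CP matrix relaxation (Theorem~\ref{thm.identities}).

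Section~\ref{sec.prelim} fixes notation and recalls an entropy inequality. Section~\ref{sec.relax} defines the relaxations and orders them. Section~\ref{sec.ball} proves the main result, and Section~\ref{sec.other} treats the spectral relaxations and the relaxation with all identities. Section~\ref{sec.conclusion} closes with what remains open.

\section{Preliminaries}\label{sec.prelim}
\subsection{Tensors and Polynomials}
Let $[n]=\{1,\dots,n\}$, $\N=\{0,1,\dots\}$ and $\N^n_d=\{\alpha\in\N^n:|\alpha|=d\}$. We write $(r)_j=r!/(r-j)!$ and use the conventions $0^0=1$ and $0\log0=0$. The \emph{exponent} of a sequence $(i_1,\dots,i_j)\in[n]^j$ is the $\beta\in\N^n_j$ with $x^\beta=x_{i_1}\cdots x_{i_j}$. Exactly $\binom j\beta=j!/(\beta_1!\cdots\beta_n!)$ sequences have exponent $\beta$. Vector norms are Euclidean. Our tensor notation is that of \cite{kz,pvz}.

\begin{definition}
For $x\in\R^n$ let $M_d(x)=x^{\otimes d}$. The \emph{CP tensor cone} $\cC^*_{n,d}(\R^n_+)$ consists of the finite sums of tensors $M_d(x)$ with $x\in\R^n_+$. For $d=2$ its elements are the \emph{CP matrices}. For even $d$, allowing all $x\in\R^n$ gives the \emph{completely positive semidefinite (CPSD) tensor cone}.
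\end{definition}

For a polynomial $p=\sum_\alpha p_\alpha x^\alpha$ of degree at most $d$, let $T_d(p)$ be the symmetric tensor of dimension $n+1$ and order $d$ determined by
\begin{equation}\label{eq.T}
\langle T_d(p),M_d(t,x)\rangle=\sum_\alpha p_\alpha t^{d-|\alpha|}x^\alpha,\qquad (t,x)\in\R^{n+1}.
\end{equation}
Let $\cP_{n,d}$ be the set of nonzero polynomials in $n$ variables that have degree at most $d$ and nonnegative coefficients. Let $\cF_{n,d}\subset\cP_{n,d}$ consist of the forms of degree $d$. For a form $f$, put $\|f\|=\max_{\|x\|=1}|f(x)|$. If $f\in\cF_{n,d}$, this maximum is attained in $\R^n_+$.

\subsection{An Entropy Bound for Forms with Nonnegative Coefficients}
For random variables with finitely many values, $H$ denotes Shannon entropy and $I$ denotes mutual information, with natural logarithms. We use the chain rule, the nonnegativity of conditional mutual information, and Gibbs' inequality \cite{ct}. The last states that
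\begin{equation}\label{eq.gibbs}
H(Y)+\E\log\varphi(Y)\leq\log\sum_y\varphi(y)
\end{equation}
whenever $\varphi\geq0$ and $\varphi(Y)>0$ almost surely.

The next lemma is an instance of the known duality between multilinear inequalities and entropy inequalities \cite{cc}. Its test vector, the square root of a marginal distribution, is also the one used for rounding in \cite{bks}.

\begin{lemma}\label{lem.entropy}
Let $f=\sum_\alpha c_\alpha x^\alpha\in\cF_{n,d}$. Let $A\in\N^n_d$ and $V\in[n]$ be random variables with $c_A>0$ and $\Prob(V=i\mid A)=A_i/d$. Then
\[
\log\|f\|\geq\E\log c_A+H(A)-\frac d2H(V).
\]
\end{lemma}
\begin{proof}
Let $x_i=\sqrt{\Prob(V=i)}=\sqrt{\E A_i/d}$. Then $\|x\|=1$, $x^A>0$ almost surely, and $\E\log x^A=-\frac d2H(V)$. Apply \eqref{eq.gibbs} to $A$ with $\varphi(\alpha)=c_\alpha x^\alpha$.
\end{proof}

\section{Relaxations of POPs and of their Quadratic Reformulations}\label{sec.relax}
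Throughout the paper, $a=\lfloor d/2\rfloor$ and $k=\lceil d/2\rceil$, so that $a+k=d$. For polynomials $p_0,\dots,p_m$ of degree at most $d$, consider
\begin{equation}\label{opt.pop}
z=\sup\{p_0(x):\ p_i(x)\leq b_i\ (i\in[m]),\ x\in\R^n_+\}.
\end{equation}

\subsection{CP tensor relaxation}
The CP tensor relaxation of \eqref{opt.pop} studied in \cite{kz} is
\begin{equation}\label{opt.tensor}
\begin{aligned}
z_{CP}=\sup\ &\langle T_{2k}(p_0),X\rangle\\
\st\ &\langle T_{2k}(p_i),X\rangle\leq b_i,\quad i\in[m],\\
&\langle T_{2k}(1),X\rangle=1,\quad X\in\cC^*_{n+1,2k}(\R^{n+1}_+).
\end{aligned}
\end{equation}

\subsection{CP matrix and Lagrangian relaxations}
Let $\cB=\{\beta\in\N^n:|\beta|\leq k\}$, and introduce a variable $y_\beta$ for each monomial $x^\beta$, $\beta\in\cB$.

\begin{definition}
A symmetric matrix $Q\in\R^{\cB\times\cB}$ \emph{represents} $p$ if $\sum_{\beta,\gamma}Q_{\beta\gamma}x^{\beta+\gamma}=p(x)$. A \emph{reformulation} of \eqref{opt.pop} is a tuple $\mathbf Q=(Q_0,\dots,Q_m)$ in which $Q_i$ represents $p_i$. It is \emph{nonnegative} if every $Q_i$ is entrywise nonnegative.
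\end{definition}

Each reformulation gives a QCQP equivalent to \eqref{opt.pop}:
\begin{equation}\label{opt.qcqp}
\begin{aligned}
\sup\ &y^TQ_0y\\
\st\ &y^TQ_iy\leq b_i,\quad i\in[m],\\
&y_0y_{\beta+\gamma}=y_\beta y_\gamma,\quad|\beta+\gamma|\leq k,\\
&y_0=1,\quad y\geq0.
\end{aligned}
\end{equation}
Its CP matrix relaxation is
\begin{equation}\label{opt.matrix}
\begin{aligned}
z_M(\mathbf Q)=\sup\ &\langle Q_0,Z\rangle\\
\st\ &\langle Q_i,Z\rangle\leq b_i,\quad i\in[m],\\
&Z_{0,\beta+\gamma}=Z_{\beta\gamma},\quad|\beta+\gamma|\leq k,\\
&Z_{00}=1,\quad Z\text{ a CP matrix}.
\end{aligned}
\end{equation}
For $d=4$ this is the relaxation of \cite[Section 4.2]{kz}. We call the equations $Z_{0,\beta+\gamma}=Z_{\beta\gamma}$ the \emph{linking equations}. Let $\hat z_M$ be the value of \eqref{opt.matrix} after adding all the identities
\begin{equation}\label{eq.identities}
Z_{\beta\gamma}=Z_{\beta'\gamma'}\quad\text{whenever }\beta+\gamma=\beta'+\gamma'.
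\end{equation}
This value does not depend on $\mathbf Q$. Finally, the Lagrangian bound of \eqref{opt.qcqp} is
\[
z_{LD}(\mathbf Q)=\inf_{u\geq0,\,v\geq0,\,\lambda}\ \sup_{y\in\R^{\cB},\,y_0=1}L(y;u,v,\lambda),
\]
where $L$ is the following quadratic form in $y$:
\[
L=y^TQ_0y+\sum_{i=1}^mu_i(b_iy_0^2-y^TQ_iy)+y_0v^Ty+\sum_{|\beta+\gamma|\leq k}\lambda_{\beta\gamma}(y_0y_{\beta+\gamma}-y_\beta y_\gamma).
\]

\begin{theorem}\label{thm.order}
For every problem \eqref{opt.pop} and every reformulation $\mathbf Q$,
\[
z\leq z_{CP}\leq\hat z_M\leq z_M(\mathbf Q)\leq z_{LD}(\mathbf Q).
\]
\end{theorem}
\begin{proof}
The first inequality follows by taking $X=M_{2k}(1,x)$, and the third holds by definition.

For the second, let $X=\sum_lM_{2k}(t_l,x_l)$ be feasible in \eqref{opt.tensor}, with $(t_l,x_l)\in\R^{n+1}_+$. Put $y^l_\beta=t_l^{k-|\beta|}x_l^\beta$ and $Z=\sum_ly^l(y^l)^T$. Then $Z$ is CP, and \eqref{eq.T} gives $Z_{\beta\gamma}=\langle T_{2k}(x^{\beta+\gamma}),X\rangle$. Hence $Z$ satisfies \eqref{eq.identities}, $Z_{00}=1$, and $\langle Q_i,Z\rangle=\langle T_{2k}(p_i),X\rangle$ for $i=0,\dots,m$.

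The last inequality is weak duality. If $L\leq\tau$ on $\{y_0=1\}$, then $\tau y_0^2-L$ is a positive semidefinite (PSD) quadratic form, by homogeneity and continuity. Pairing its matrix with a feasible $Z$ of \eqref{opt.matrix} gives $\langle Q_0,Z\rangle\leq\tau$.
\end{proof}

Theorem~\ref{thm.order} contains the comparison of bounds in \cite[Theorem 4]{kz}. The argument is an elementary variant of the one given there. The difference is that a term with $t_l=0$ is sent to a vector supported in degree $k$. The linking equations then hold exactly, so no sign condition is needed.

The following matrices will supply our lower bounds. Here $\mathbf e_0\in\R^{\cB}$ is the unit vector indexed by $\beta=0$.

\begin{lemma}\label{lem.feasible}
Let $d\geq4$, and let $y\in\R^{\cB}_+$ satisfy $y_\beta=0$ for $|\beta|<a$. Then $Z(y)=\mathbf e_0\mathbf e_0^T+yy^T$ is CP, has $Z(y)_{00}=1$, and satisfies the linking equations.
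\end{lemma}
\begin{proof}
Only the linking equations with $\beta,\gamma\neq0$ need checking. Their left side is $y_0y_{\beta+\gamma}=0$. Their right side $y_\beta y_\gamma$ vanishes because $|\beta|+|\gamma|\leq k<2a$.
\end{proof}

\section{Worst-Case Comparison of the Relaxations on the Ball}\label{sec.ball}
We now look for a reverse of Theorem~\ref{thm.order}. Some condition on the constraints is necessary, even within the class of \cite[Theorem 4]{kz}.

\begin{example}
Maximize $x_1^3x_2$ subject to $x_1^4+x_2^4\leq1$ and $x\geq0$. Since $x_1^3x_2\leq x_1^4+x_2^4$, we have $z_{CP}\leq1$. Let $y_{(2,0)}=1$ and $y_{(1,1)}=t\geq0$, with all other coordinates zero. For any nonnegative reformulation, $Z(y)$ is feasible and has value $t$. Thus $z_M(\mathbf Q)=\infty$.
\end{example}

We therefore work on the unit ball. For $p\in\cP_{n,d}$, consider
\begin{equation}\label{opt.ball}
z=\max\{p(x):\ \|x\|^{2j}\leq1\ (j\in[k]),\ x\in\R^n_+\}.
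\end{equation}
The redundant constraints allow the reformulation to bound the additional variables of each degree. For $d=4$, problem \eqref{opt.ball} belongs to the class of \cite[Theorem 4]{kz}. For $0\leq j\leq k$, let $D_j$ be the diagonal matrix with
\[
y^TD_jy=\sum_{|\beta|=j}\binom j\beta y_\beta^2 .
\]
It represents $\|x\|^{2j}$.

\begin{lemma}\label{lem.exact}
If $d\geq2$ and $p\in\cF_{n,d}$, then $z=z_{CP}=\|p\|$ for problem \eqref{opt.ball}.
\end{lemma}
\begin{proof}
Clearly $z=\|p\|$. A feasible tensor $X=\sum_lM_{2k}(t_l,x_l)$ has value
\[
\sum_lt_l^{k-a}p(x_l)\leq\frac{\|p\|}2\sum_l\Big(t_l^{2k-2a}\|x_l\|^{2a}+\|x_l\|^{2k}\Big)\leq\|p\|,
\]
by the constraints with $j=a$ and $j=k$.
\end{proof}

The matrix bound depends strongly on the reformulation.

\begin{example}
Let $p=\|x\|^4$, so that $z_{CP}=1$, and let $Q_1=D_1$ and $Q_2=D_2$. The choice $Q_0=D_2$ gives $z_M(\mathbf Q)=1$. Write $y_{ii}$ for the variable of $x_i^2$. The choice $y^TQ_0y=(\sum_iy_{ii})^2$ gives $z_M(\mathbf Q)\geq n$, as shown by $Z(y)$ with $y_{ii}=n^{-1/2}$ and all other coordinates zero.
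\end{example}

We give the matrix approach the benefit of the best choice. Define
\[
z_M^*=\inf_{\mathbf Q}z_M(\mathbf Q),\qquad z_{LD}^*=\inf_{\mathbf Q}z_{LD}(\mathbf Q),
\]
where $\mathbf Q$ ranges over the nonnegative reformulations of \eqref{opt.ball}. These include every way of replacing each monomial by a product of two variables, as in \cite{kz}, and all convex combinations of such replacements. The answer involves the constants
\begin{equation}\label{eq.constants}
\kappa_d=\frac{\binom a2+\binom k2}{2\binom d2},\qquad\theta_d=\frac d2\,\kappa_d,\qquad\Gamma_d=\frac{d^{d/2}}{\sqrt{(d)_a(d)_k}}.
\end{equation}
This $\theta_d$ agrees with the one in Section~\ref{sec.intro}. For example, $\kappa_4=1/6$, $\theta_4=1/3$ and $\Gamma_4=4/3$.

\subsection{Upper bounds for the best reformulation}
Let $\Delta$ be the set of nonnegative vectors $\mu$, indexed by $\N^n_a\cup\N^n_k$, such that $\sum_{|\beta|=j}\binom j\beta\mu_\beta=1$ for $j\in\{a,k\}$. For $f=\sum_\alpha c_\alpha x^\alpha\in\cF_{n,d}$ with $d\geq1$, define
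\begin{equation}\label{eq.sigma}
\sigma(f)=\max_{\mu\in\Delta}\sum_\alpha c_\alpha t_\alpha(\mu),\qquad
t_\alpha(\mu)=\min_{\beta\leq\alpha,\ |\beta|=a}\sqrt{\mu_\beta\,\mu_{\alpha-\beta}} .
\end{equation}
For $d\leq2$, the sum in \eqref{eq.sigma} is the value of $f$ at a unit vector, so $\sigma(f)\leq\|f\|$.

\begin{lemma}\label{lem.minimax}
Every $f\in\cF_{n,d}$ is represented by an entrywise nonnegative matrix $Q$ such that
\[
|y^TQy|\leq\frac{\sigma(f)}2\big(y^TD_ay+y^TD_ky\big)\quad\text{for all }y\in\R^{\cB}.
\]
\end{lemma}
\begin{proof}
Consider the nonnegative arrays $S=(S_{\beta\gamma})_{|\beta|=a,\,|\gamma|=k}$ with $\sum_{\beta+\gamma=\alpha}S_{\beta\gamma}=c_\alpha$ for all $\alpha\in\N^n_d$. They form a nonempty compact convex set. The function
\[
\Phi(S,\mu)=\sum_{\beta,\gamma}S_{\beta\gamma}\sqrt{\mu_\beta\mu_\gamma}
\]
is continuous, linear in $S$ and concave in $\mu$. Also $\min_S\Phi(S,\mu)=\sum_\alpha c_\alpha t_\alpha(\mu)$. By the minimax theorem for convex-concave functions on compact convex sets \cite{sion}, some $S$ satisfies $\Phi(S,\mu)\leq\sigma(f)$ for all $\mu\in\Delta$.

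Let $Q$ be the symmetric matrix with $y^TQy=\sum S_{\beta\gamma}y_\beta y_\gamma$, and put $h_j=y^TD_jy$. If $h_ah_k=0$, then $y^TQy=0$. Otherwise, taking $\mu_\beta=y_\beta^2/h_{|\beta|}$ gives $|y^TQy|\leq\sigma(f)\sqrt{h_ah_k}\leq\sigma(f)(h_a+h_k)/2$.
\end{proof}

The next proposition is the central estimate. As in \cite{bks}, we condition on sampled indices and keep track of entropy. The new point is that the inequalities obtained from successive conditionings form a recursion whose solution is sharp. Put
\[
w_0=w_1=w_2=1,\qquad w_r=r^{r/2}\quad(r\geq3),\qquad
\Omega(f)=d^{-d/2}\sum_\alpha c_\alpha\prod_{i=1}^nw_{\alpha_i}.
\]

\begin{proposition}\label{pro.key}
If $d\geq3$ and $f\in\cF_{n,d}$, then $\sigma(f)\leq\Gamma_d\,\|f\|^{1-\kappa_d}\,\Omega(f)^{\kappa_d}$.
\end{proposition}
\begin{proof}
Let $\mu$ attain the maximum in \eqref{eq.sigma}, and write $t_\alpha=t_\alpha(\mu)$ and $\sigma=\sigma(f)>0$. Draw a random exponent $A$ with
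\begin{equation}\label{eq.law}
\Prob(A=\alpha)=c_\alpha t_\alpha/\sigma .
\end{equation}
Given $A$, let $U=(U_1,\dots,U_d)$ be uniform among the sequences with exponent $A$, and write $U_{\leq j}=(U_1,\dots,U_j)$. Let $J$ be uniform on $[d]$ and independent of $U$, and let $V=U_J$. Then $\Prob(V=i\mid U)=A_i/d$. Set
\[
C=\E\log c_A+H(A)-\frac d2H(V\mid A)-\log\|f\|,\qquad I_j=I(A;U_{\leq j}).
\]

\emph{Step 1: the recursion.} Fix $0\leq j\leq d-2$. The law of $V$ given $(A,U_{\leq j})$ is $A/d$. So Lemma~\ref{lem.entropy} applies conditionally on each value of $U_{\leq j}$, and averaging gives
\[
\log\|f\|\geq\E\log c_A+H(A\mid U_{\leq j})-\frac d2H(V\mid U_{\leq j}).
\]
Since $H(V\mid A)=H(V\mid A,U_{\leq j})$, this says that
\[
C\leq I_j+\frac d2\,I(A;V\mid U_{\leq j}).
\]
The index $J$ is independent of $U$, and the coordinates of $U$ are exchangeable given $A$. Therefore
\[
I(A;V\mid U_{\leq j})\leq I(A;V,J\mid U_{\leq j})=\frac1d\sum_{l=1}^dI(A;U_l\mid U_{\leq j})=\frac{d-j}d\,(I_{j+1}-I_j).
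\]
Thus $C-I_j\leq\frac{d-j}2(I_{j+1}-I_j)$, which rearranges to
\[
C-I_{j+1}\leq\frac{d-j-2}{d-j}\,(C-I_j).
\]
The factors are nonnegative and $I_0=0$. By induction, $C-I_j\leq C\binom{d-j}2/\binom d2$ for $0\leq j\leq d-1$. Averaging the cases $j=a$ and $j=k$, we obtain
\begin{equation}\label{eq.step1}
C-\tfrac12(I_a+I_k)\leq\kappa_dC .
\end{equation}

\emph{Step 2: the value of the relaxation.} Let $B$ be the exponent of $U_{\leq a}$. Then $A-B$ is the exponent of the last $k$ coordinates of $U$, and $0<t_A\leq\sqrt{\mu_B\mu_{A-B}}$. For $j\in\{a,k\}$, giving mass $\mu_\beta$ to each sequence with exponent $\beta$ defines a probability distribution on $[n]^j$. By \eqref{eq.gibbs} and exchangeability,
\[
\E\log\mu_B\leq-H(U_{\leq a}),\qquad\E\log\mu_{A-B}\leq-H(U_{\leq k}).
\]
From \eqref{eq.law} we have $\log\sigma=\E\log c_A+\E\log t_A+H(A)$. Substituting $H(U_{\leq j})=I_j+H(U_{\leq j}\mid A)$ and using \eqref{eq.step1} gives
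\begin{equation}\label{eq.step2}
\log\frac\sigma{\|f\|}\leq\kappa_dC+K,\qquad
K=\frac d2H(V\mid A)-\frac12H(U_{\leq a}\mid A)-\frac12H(U_{\leq k}\mid A).
\end{equation}

\emph{Step 3: the constant.} We have
\begin{equation}\label{eq.HV}
\frac d2H(V\mid A)=\frac d2\log d-\frac12\,\E\sum_iA_i\log A_i .
\end{equation}
Given $A=\alpha$, any $j$ fixed coordinates of $U$ form a prescribed sequence with exponent $\beta\leq\alpha$ with probability $\prod_i(\alpha_i)_{\beta_i}/(d)_j$. Applying this to the first $a$ and the last $k$ coordinates, we get
\[
K=\log\Gamma_d-\E\sum_i\delta_i,\qquad
\delta_i=\frac12\log\frac{A_i^{A_i}}{(A_i)_{B_i}(A_i)_{A_i-B_i}}\geq0 .
\]
Suppose that $A_i=2$. Then $\delta_i=\frac12\log2$ if $B_i\in\{0,2\}$. Given $A$, this event has probability $\big(\binom a2+\binom k2\big)/\binom d2=2\kappa_d$. Hence
\[
K\leq\log\Gamma_d-\kappa_d\,\E\log2^{\nu(A)},
\]
where $\nu(\alpha)$ is the number of coordinates of $\alpha$ equal to $2$. Note that $2^{-\nu(\alpha)}\prod_i\alpha_i^{\alpha_i/2}=\prod_iw_{\alpha_i}$. By \eqref{eq.HV} and \eqref{eq.gibbs},
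\[
C-\E\log2^{\nu(A)}=H(A)+\E\log\Big(d^{-d/2}c_A\prod_iw_{A_i}\Big)-\log\|f\|\leq\log\frac{\Omega(f)}{\|f\|}.
\]
Inserting the last two displays into \eqref{eq.step2} proves the proposition.
\end{proof}

\begin{corollary}\label{cor.sigma}
Let $d\geq3$, and let $f\in\cF_{n,d}$ have $s$ monomials. Then $\sigma(f)/(\Gamma_d\|f\|)$ is at most each of the following:
\begin{enumerate}[(a)]
\item $s^{\kappa_d}$;
\item $(n/d)^{\theta_d}$, provided no variable occurs in $f$ with exponent above $2$;
\item $(e+en/d)^{\theta_d}$;
\item $(1+o(1))(n/d)^{\theta_d}$ as $n\to\infty$ with $d$ fixed, uniformly in $f$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{pro.key}, it suffices to bound $\Omega(f)/\|f\|$. Evaluating $f$ at the unit vector $(\sqrt{\alpha_i/d})_i$ shows that the term of $\Omega(f)$ indexed by $\alpha$ is at most $\|f\|$. This gives (a).

Next let $\xi\in\R^n_+$ have independent, identically distributed coordinates, with $\E\xi_1^r\geq w_r$ for each exponent $r$ that occurs in $f$. Then
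\begin{equation}\label{eq.xi}
\Omega(f)\leq d^{-d/2}\,\E f(\xi)\leq d^{-d/2}\,\|f\|\,\E\|\xi\|^d .
\end{equation}
The choice $\xi_1=1$ gives (b).

For (c), let $g\in\R^n$ be a standard Gaussian vector. The inequality $\E|g_1|^r\geq(r/e)^{r/2}$ holds for $r=0,1$. It passes from $r$ to $r+2$, because $\E|g_1|^{r+2}=(r+1)\E|g_1|^r$ and
\[
\log(r+1)\geq\frac12\int_r^{r+2}\log t\,dt=\frac{r+2}2\log\frac{r+2}e-\frac r2\log\frac re .
\]
So we may take $\xi_i=\sqrt e\,|g_i|$. Since $\E\|g\|^{2k}=n(n+2)\cdots(n+2k-2)\leq(n+d)^k$, H\"older's inequality gives $\E\|\xi\|^d\leq(e(n+d))^{d/2}$.

For (d), fix $\varepsilon\in(0,1)$ with $w_d\varepsilon^3\leq1$. Let $\xi_1=1/\varepsilon$ with probability $w_d\varepsilon^3$, and $\xi_1=1$ otherwise. Then $\xi_1\geq1$, and $\E\xi_1^r\geq w_d\geq w_r$ for $3\leq r\leq d$. So \eqref{eq.xi} applies to every $f$. Moreover $\E\xi_1^2\leq1+w_d\varepsilon$. The law of large numbers and bounded convergence give
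\[
\lim_{n\to\infty}n^{-d/2}\,\E\|\xi\|^d\leq(1+w_d\varepsilon)^{d/2}.
\]
Now let $\varepsilon\to0$.
\end{proof}

\subsection{Extremal instances and the main theorem}
Let $E$ be the edge set of the complete graph on $[d]$, and let $E_v$ be the set of edges at the vertex $v$. For an integer $q\geq1$, take the $dq^{d-1}$ variables $x_{v,\zeta}$ with $v\in[d]$ and $\zeta\in[q]^{E_v}$. Define
\[
F_{d,q}(x)=\sum_{\omega\in[q]^E}\ \prod_{v=1}^dx_{v,\,\omega|_{E_v}} .
\]
This multilinear form has $q^{\binom d2}$ monomials. It comes from the graph tensor of the complete graph \cite{cvz}. Related zero-one tensors are extremal in \cite{chlw}, and the quartic gap instance of \cite{bgglt} is built from the $4$-cliques of a random graph.

\begin{proposition}\label{pro.lower}
Let $d\geq4$, $n\geq dq^{d-1}$ and $p=F_{d,q}$. Then $z_{CP}=\|F_{d,q}\|=d^{-d/2}$, and every nonnegative reformulation of \eqref{opt.ball} satisfies
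\[
z_M(\mathbf Q)\geq\Gamma_d\,q^{(d-1)\theta_d}\,z_{CP}.
\]
\end{proposition}
\begin{proof}
Write $x_v=(x_{v,\zeta})_\zeta$. The label of an edge occurs in exactly two factors of $F_{d,q}$. By the Cauchy--Schwarz inequality, the sum over this label is bounded by replacing the two factors with their Euclidean norms in that coordinate. Doing this for each edge in turn gives $|F_{d,q}(x)|\leq\prod_v\|x_v\|$, a case of Finner's inequality \cite{finner}. The product is at most $d^{-d/2}\|x\|^d$, and the indicator vector of the variables in one monomial gives equality throughout. With Lemma~\ref{lem.exact}, this proves the first claim.

For $j\in\{a,k\}$, let $\cB_j$ be the set of $\beta\in\N^n_j$ such that $x^\beta$ divides a monomial of $F_{d,q}$. Such a $\beta$ corresponds to a set of $j$ vertices together with labels on all edges that meet it. Hence
\[
j!\,|\cB_j|=(d)_j\,q^{\binom d2-\binom{d-j}2}.
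\]
Put $\eta_j=(j!\,|\cB_j|)^{-1/2}$. Let $y_\beta=\eta_j$ for $\beta\in\cB_j$, $j\in\{a,k\}$, and let $y_\beta=0$ otherwise. We check that the matrix $Z(y)$ of Lemma~\ref{lem.feasible} is feasible.

Let $j\in[k]$. Since $Q_j$ is nonnegative and represents $\|x\|^{2j}$, its entry $(\beta,\gamma)$ vanishes unless $\beta+\gamma\in2\N^n_j$. In particular $(Q_j)_{00}=0$. The support of $y$ consists of zero-one vectors. For these, the condition forces $\beta=\gamma$ and $|\beta|=j$, and the entry is then at most $\binom j\beta=j!$. Thus
\[
\langle Q_j,Z(y)\rangle\leq j!\sum_{|\beta|=j}y_\beta^2\leq1 .
\]

Likewise, the entry $(\beta,\gamma)$ of $Q_0$ vanishes unless $x^{\beta+\gamma}$ is a monomial of $F_{d,q}$. In that case $\{|\beta|,|\gamma|\}=\{a,k\}$, so $Z(y)_{\beta\gamma}=\eta_a\eta_k$. The entries of $Q_0$ sum to $q^{\binom d2}$. Therefore
\[
\langle Q_0,Z(y)\rangle=q^{\binom d2}\eta_a\eta_k=\frac{q^{\left(\binom a2+\binom k2\right)/2}}{\sqrt{(d)_a(d)_k}}=\Gamma_d\,q^{(d-1)\theta_d}\,d^{-d/2}.\qedhere
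\]
\end{proof}

\begin{theorem}\label{thm.main}
Let $d\geq4$, and consider problem \eqref{opt.ball}, for which $z\leq z_{CP}\leq z_M^*\leq z_{LD}^*$.
\begin{enumerate}[(a)]
\item If $p\in\cF_{n,d}$ has $s$ monomials, then
\[
z_{LD}^*\leq\Gamma_d\min\big\{s^{\kappa_d},\,(e+en/d)^{\theta_d}\big\}\,z .
\]
If moreover no variable occurs with exponent above $2$, then $z_{LD}^*\leq\Gamma_d(n/d)^{\theta_d}z$.
\item If $n=dq^{d-1}$, $p=F_{d,q}$ and $s=q^{\binom d2}$, then
\[
z_M^*=z_{LD}^*=\Gamma_d\,s^{\kappa_d}z_{CP}=\Gamma_d(n/d)^{\theta_d}z_{CP}.
\]
\item As $n\to\infty$ with $d$ fixed, both
\[
\sup_{p\in\cP_{n,d}}\frac{z_M^*}{z_{CP}}\qquad\text{and}\qquad\sup_{p\in\cP_{n,d}}\frac{z_{LD}^*}{z_{CP}}
\]
equal $(1+o(1))\,\Gamma_d(n/d)^{\theta_d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $p=f_0+\dots+f_d$ with $f_j$ homogeneous of degree $j$. Set $\sigma(f_0)=f_0$ and $\sigma(0)=0$. Apply Lemma~\ref{lem.minimax} to each nonzero $f_j$ with $j\geq1$, pad the resulting matrices with zeros, and add them to $f_0D_0$. This gives a nonnegative matrix $Q_0$ representing $p$, and numbers $u_0,\dots,u_k\geq0$, such that
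\begin{equation}\label{eq.certificate}
Q_0\preceq\sum_{i=0}^ku_iD_i,\qquad\sum_{i=0}^ku_i=\sum_{j=0}^d\sigma(f_j).
\end{equation}
Take $Q_i=D_i$ for $i\in[k]$, and use the multipliers $u_1,\dots,u_k$, $v=0$ and $\lambda=0$. The Lagrangian is then at most $u_0+\dots+u_k$ on $\{y_0=1\}$. Hence
\begin{equation}\label{eq.sum}
z_{LD}^*\leq\sum_{j=0}^d\sigma(f_j).
\end{equation}

Part (a) follows from \eqref{eq.sum} and Corollary~\ref{cor.sigma}. Part (b) follows from (a) and Proposition~\ref{pro.lower}, because $s^{\kappa_d}=(n/d)^{\theta_d}=q^{(d-1)\theta_d}$.

For the upper bound in (c), the nonnegativity of the coefficients gives $\|f_j\|\leq z\leq z_{CP}$ for every $j$. By Corollary~\ref{cor.sigma}(d),
\[
\sigma(f_d)\leq(1+o(1))\Gamma_d(n/d)^{\theta_d}z .
\]
For $j\leq2$ we have $\sigma(f_j)\leq z$. For $3\leq j<d$ we have $\sigma(f_j)=O(n^{\theta_j})z$, where $\theta_j\leq(d-2)/8<\theta_d$. These estimates are uniform in $p$, so the terms with $j<d$ in \eqref{eq.sum} contribute $o(n^{\theta_d})z$.

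For the lower bound in (c), use Proposition~\ref{pro.lower} with $q=\lfloor(n/d)^{1/(d-1)}\rfloor$, for which $q^{d-1}=(1-o(1))\,n/d$.
\end{proof}

\begin{remark}
Theorem~\ref{thm.main} is unchanged if the CP matrix cone in \eqref{opt.matrix} is replaced by the DNN or the PSD cone. Enlarging the cone preserves the lower bound, and the certificate \eqref{eq.certificate} needs only $Z\succeq0$. The theorem is also unchanged if CP tensors are replaced by CPSD tensors. Indeed, taking absolute values of the coordinates in each term $M_{2k}(t_l,x_l)$ preserves the constraints and does not decrease the objective.
\end{remark}

\begin{remark}
The order $n^{\theta_d}$ is the same if each monomial must be replaced by a single product $y_\beta y_\gamma$. In the proof of Lemma~\ref{lem.minimax}, move all of $c_\alpha$ to a largest entry $S_{\beta\gamma}$ with $\beta+\gamma=\alpha$. The new array is entrywise at most $\binom daS$, so the upper bounds grow by a factor of at most $\binom da$.
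\end{remark}

\section{Comparison with Other Matrix Relaxations}\label{sec.other}
This section considers relaxations in which the representing matrices may have negative entries, or in which the identities \eqref{eq.identities} are imposed.

\subsection{Spectral norm relaxations}\label{sec.spectral}
Let $d=2k$. For $f\in\cF_{n,d}$, consider the symmetric $n^k\times n^k$ matrices $N$ with $f(x)=(x^{\otimes k})^TNx^{\otimes k}$. As in \cite{bgglt}, let $\|f\|_{sp}$ be their smallest spectral norm. Let $\|f\|_{sp,+}$ be the smallest spectral norm among those that are entrywise nonnegative.

\begin{corollary}\label{cor.spectral}
For fixed even $d\geq4$, the suprema of $\|f\|_{sp}/\|f\|$ and of $\|f\|_{sp,+}/\|f\|$ over $f\in\cF_{n,d}$ both equal $(1+o(1))\Gamma_d(n/d)^{\theta_d}$.
\end{corollary}
\begin{proof}
Take $Q$ from Lemma~\ref{lem.minimax}. For sequences $\mathbf i,\mathbf j\in[n]^k$ with exponents $\beta,\gamma$, put $N_{\mathbf{ij}}=Q_{\beta\gamma}/\big(\binom k\beta\binom k\gamma\big)$. This is a nonnegative matrix of the required kind. Given $u\in\R^{n^k}$, let $y_\beta$ be the average of $u_{\mathbf i}$ over the sequences with exponent $\beta$. Then $u^TNu=y^TQy$ and $y^TD_ky\leq\|u\|^2$. Hence $\|f\|_{sp}\leq\|f\|_{sp,+}\leq\sigma(f)$, and Corollary~\ref{cor.sigma}(d) gives the upper bound.

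For the lower bound, let $N$ be any such matrix for $F_{d,q}$, with entries of arbitrary sign. Its entries at the positions that correspond to monomials of $F_{d,q}$ sum to $q^{\binom d2}$. Group these positions by the set $W\subset[d]$ of the $k$ vertices in the row index, and by the labels of the $k^2$ edges leaving $W$. There are $\binom dkq^{k^2}$ groups. Each is a full square block with $k!\,q^{\binom k2}$ rows, because the labels inside $W$, the labels inside its complement, and the two orderings can be chosen independently. The entries of such a block sum to at most $k!\,q^{\binom k2}\|N\|$. Since $\binom d2=k^2+2\binom k2$, we get
\[
\|N\|\geq q^{\binom k2}/(d)_k=\Gamma_d\,q^{(d-1)\theta_d}\|F_{d,q}\| .
\]
Now choose $q$ as in the proof of Theorem~\ref{thm.main}(c).
\end{proof}

The conjecture in \cite[Section 1.3]{bgglt} concerns a quantity $\|f\|_{BKS}$, described there as the smallest spectral norm over a restricted set of representations. It predicts a worst-case gap of $(n/d)^{d/4-1/2}$, up to logarithms and factors depending on $d$. Since \cite[Theorem 1.2]{bks} admits every entrywise nonnegative representation, we read $\|f\|_{BKS}$ as $\|f\|_{sp,+}$. Corollary~\ref{cor.spectral} then refutes the conjecture for every even $d\geq4$. The same conclusion holds for any larger set of representations. Table~\ref{tab.exponents} compares the exponents.

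\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the worst-case gap of the spectral norm relaxations}\label{tab.exponents}
\smallskip
\begin{tabular}{ccccc}
\toprule
$d$ & Lower bound in \cite{bgglt} & Conjectured in \cite{bgglt} & Exact value $\theta_d$ & Constant $\Gamma_d$\\
\midrule
4 & $1/6$ & $1/2$ & $1/3$ & $4/3$\\
8 & $1/3$ & $3/2$ & $6/7$ & $256/105$\\
12 & $1/2$ & $5/2$ & $15/11$ & $1728/385$\\
\bottomrule
\end{tabular}
\end{table}

The form $\|f\|_{sp}\|x\|^d-f$ is a sum of squares. So the degree-$d$ SOS relaxation on the sphere also has gap $O(n^{\theta_d})$ on $\cF_{n,d}$. For quartics, its exponent therefore lies between the value $1/6$ of \cite[Theorem 1.6]{bgglt} and $1/3$.

\subsection{CP matrix relaxation with all identities}
For $d=4$, Theorems~\ref{thm.order} and~\ref{thm.main} give $\hat z_M=O(n^{1/3})z_{CP}$. We show that this ratio can still grow polynomially. The construction starts from a rescaled Choi--Lam quartic \cite{cl} and amplifies its gap by the usual device of tensor powers. We use Banach's theorem \cite{banach}: if $G$ is a real symmetric tensor of order $d$ and $g(x)=\langle G,M_d(x)\rangle$, then $|\langle G,u_1\otimes\dots\otimes u_d\rangle|\leq\|g\|\prod_l\|u_l\|$.

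\begin{theorem}\label{thm.identities}
For every $n=4^r$ with $r\geq1$, there is $p\in\cF_{n,4}$ such that $\hat z_M>n^{1/24}z_{CP}$ for problem \eqref{opt.ball}.
\end{theorem}
\begin{proof}
Let
\[
g=x_1^4+x_2^4+x_3^4+2x_4^2(x_1^2+x_2^2+x_3^2)+2^{11/4}x_1x_2x_3x_4 .
\]
By the inequality of arithmetic and geometric means,
\[
\|x\|^4-g=x_4^4+2x_1^2x_2^2+2x_1^2x_3^2+2x_2^2x_3^2-2^{11/4}x_1x_2x_3x_4\geq0 .
\]
Hence $\|g\|\leq1$. Define a linear functional $\ell$ on quartic forms as follows. For distinct $i,j\in[3]$, set
\[
\ell(x_i^4)=23,\quad\ell(x_i^2x_j^2)=2,\quad\ell(x_i^2x_4^2)=6,\quad\ell(x_4^4)=4,\quad\ell(x_1x_2x_3x_4)=\sqrt{12},
\]
and let $\ell$ vanish on all other monomials. Then $\ell(\|x\|^4)=121$ and $\ell(g)=105+2^{11/4}\sqrt{12}>128.3$. Consequently $\ell(g)/121>1.06>2^{1/12}$.

The matrix $(\ell(x^{\beta+\gamma}))_{|\beta|=|\gamma|=2}$ is block diagonal. Three of its blocks are indexed by $(x_ix_j,x_hx_4)$ with $\{h,i,j\}=[3]$, and each equals $uu^T$ for $u=(\sqrt2,\sqrt6)^T$. The remaining block is indexed by the four squares and equals
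\[
\begin{pmatrix}23&2&2&6\\2&23&2&6\\2&2&23&6\\6&6&6&4\end{pmatrix}=\frac13\sum_{i=1}^3v_iv_i^T,
\qquad v_1=\big(3+2\sqrt7,\ 3-\sqrt7,\ 3-\sqrt7,\ 2\big)^T,
\]
where $v_2$ and $v_3$ arise by cyclically permuting the first three coordinates of $v_1$. All these vectors are nonnegative, so the matrix is CP.

Let $G$ be the symmetric tensor of $g$, and let $Y_{i_1i_2i_3i_4}=\ell(x_{i_1}x_{i_2}x_{i_3}x_{i_4})/121$. Let $G_r$ and $Y_r$ be their $r$th Kronecker powers. These are symmetric tensors of order four with index set $[4]^r$, whose entries are products of $r$ entries of $G$ and of $Y$, respectively. Put $p(x)=\langle G_r,M_4(x)\rangle$.

We claim that $\langle G_r,u_1\otimes\dots\otimes u_4\rangle\leq\prod_l\|u_l\|$. For $r=1$ this is Banach's theorem. For $r>1$, split each $u_l$ into four blocks $u_l^1,\dots,u_l^4$ according to the first coordinate of the index. By induction, the nonnegativity of $G$, and the case $r=1$,
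\[
\langle G_r,u_1\otimes\dots\otimes u_4\rangle\leq\sum_{i_1,\dots,i_4}G_{i_1i_2i_3i_4}\prod_{l=1}^4\|u_l^{i_l}\|\leq\prod_{l=1}^4\|u_l\| .
\]
By Lemma~\ref{lem.exact}, $z_{CP}=\|p\|\leq1$.

The square flattening of $Y$ is CP, since it arises from the matrix above by scaling and by repeating rows and columns. Kronecker products of CP matrices are CP, so the square flattening of $Y_r$ is CP too. Set $Z_{00}=1$. Set $Z_{\beta\gamma}=(Y_r)_{i_1i_2i_3i_4}$ when $x^\beta=x_{i_1}x_{i_2}$ and $x^\gamma=x_{i_3}x_{i_4}$, and let all other entries be zero. Then $Z$ is CP, and it satisfies \eqref{eq.identities} because $Y_r$ is symmetric. It assigns the value $0$ to $\|x\|^2$ and the value $(\sum_{i,j}Y_{iijj})^r=1$ to $\|x\|^4$. Its objective value is $\langle G,Y\rangle^r>2^{r/12}=n^{1/24}$.
\end{proof}

By Theorem~\ref{thm.order}, the same lower bound holds for $z_M(\mathbf Q)$ and $z_{LD}(\mathbf Q)$ for every reformulation $\mathbf Q$, whatever the signs of its entries.

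\section{Conclusion}\label{sec.conclusion}
The CP tensor relaxation of a POP is at least as tight as the CP matrix and Lagrangian relaxations of each reformulation \eqref{opt.qcqp}. For objectives with nonnegative coefficients on the ball and the best nonnegative reformulation, we determined the largest possible advantage in every degree $d\geq4$, including the leading constant. In the quartic setting of \cite{kz}, it is asymptotic to $\frac43(n/4)^{1/3}$. The same analysis gives the worst-case gap of the spectral norm relaxations.

We have not determined the gap when all the identities \eqref{eq.identities} are imposed. For quartics, its exponent lies between $1/24$ and $1/3$ for the CP matrix cone, and between $1/6$ and $1/3$ for the SOS relaxation. It would be interesting to find these two exponents and to learn whether they differ.

\end{document}
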